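# Robust Growth-Optimal Strategies beyond Fixed Mixes

Claude

*Autonomous unpublished manuscript*

Robust growth-optimal portfolios are the fixed-mix strategies with the best growth guarantee at confidence $1-\epsilon$ when returns are serially uncorrelated and have known mean and covariance. We ask what an arbitrary causal strategy can guarantee if the returns are also known to be serially independent, or merely to have constant conditional mean and covariance. We solve this problem for every finite horizon, without approximating the logarithm, in a market with cash, unlimited borrowing, conic portfolio constraints and unrestricted return support. The solution requires $\epsilon$ to lie below an explicit bound, which is close to $1/2$ under frequent rebalancing. Both return models have the same value, and an optimal strategy follows a fractional Kelly rule up to a predetermined date and a goal-seeking rule afterwards. If $s$ is the best one-period Sharpe ratio, its guarantee beats cash once the horizon exceeds $\log(1/\epsilon)/\log(1+s^2)$. Fixed-mix strategies need at least of order $1/(\epsilon s^2)$ periods, even for i.i.d. returns. For compact portfolio sets, constant conditional moments and the quadratic approximation of the growth rate, we also determine the optimal long-run guarantee. If the admissible portfolios are the fractions of the Kelly portfolio, adaptivity raises the guaranteed share of Kelly growth from order $\epsilon$ to order $\sqrt{\epsilon}$.

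*Key words:* Growth-optimal portfolio, distributionally robust optimization, value-at-risk, causal strategies, fractional Kelly strategies

## 1. Introduction

The strategy of Kelly (1956) maximizes the long-run growth rate of an investor who knows the return distribution. Actual investors have neither this knowledge nor unlimited time, and Rubinstein (1991) showed that centuries may pass before the Kelly strategy beats cash with high confidence.

Rujeerapaiboon et al. (2016) addressed both difficulties by maximizing the worst-case value-at-risk of the growth rate over a finite horizon. Their worst case ranges over all serially uncorrelated return processes with given mean and covariance. They obtained a closed-form objective by expanding the logarithm to second order and by admitting only fixed-mix strategies. Because the Kelly strategy is a fixed mix, they conjectured that the latter restriction costs little.

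The optimality of a fixed mix in Kelly's theory, however, rests on *independent* returns, and independence differs from uncorrelatedness in a way that matters to an adaptive investor. Uncorrelated returns may settle at the outset into an unfavorable regime that lasts until the horizon. Independent returns offer the same risk premium in every period, whatever has happened before, so an investor who falls behind can try to catch up. This suggests the following question. *What is the best growth guarantee of any causal strategy when the past carries no information about the first two moments of future returns?*

Both players of the underlying game have infinite-dimensional decisions, the objective is a quantile, ruin is irreversible, and the set of independent return distributions is not convex. Nevertheless, the game has an explicit solution. Our contributions are as follows.

- We find the optimal guarantee for the exact growth rate and every finite horizon, assuming conic portfolio constraints, unlimited borrowing and a mild bound on $\epsilon$. The value is the same for independent returns and for returns with constant conditional moments. An optimal strategy is determined by a Kelly fraction and a switching date.
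- In this market, the horizon needed to beat cash grows only like $\log(1/\epsilon)$. It grows at least like $1/\epsilon$ if the investor must use a fixed mix, and also if the returns are only known to be uncorrelated.
- For compact portfolio sets and constant conditional moments, we determine the optimal long-run guarantee for the quadratic growth rate of Rujeerapaiboon et al. (2016). It can exceed that of every fixed mix by a factor of order $1/\sqrt\epsilon$. The near-optimality of fixed mixes therefore fails in this model, even asymptotically, and it also fails for i.i.d. returns.

Choi et al. (2016) extend the fixed-mix analysis to autocorrelated returns, and Rujeerapaiboon et al. (2018) derive Chebyshev bounds for products that avoid the quadratic approximation. Sharp tail bounds for sums of independent nonnegative variables are given by Strack and Westermann (2026) and Ling (2026). None of these works optimizes over feedback investment strategies. For a *known* distribution, Browne (1999) and Föllmer and Leukert (1999) maximize the probability of meeting a target by a deadline, Long (2026) studies a finite-horizon quantile version of Kelly betting, and Taga et al. (2026) identify when a bettor who is behind or ahead of schedule should depart from the Kelly bet.

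The closest dynamic models are those of Li et al. (1998) and Li and Ng (2000), who solve multi-period safety-first and mean-variance problems in which wealth may become negative and recover. Our goal-seeking phase uses their mean-variance feedback rule, and the factor $(1+s^2)^{-T}$ already appears in their frontier. We move the target of this rule over time to account for ruin, precede it with a fixed-mix phase, and prove that no causal strategy does better. Our verification arguments follow the tradition of Dubins and Savage (1965). Worst cases that jump to an absorbing state also occur in the martingale inventory model of Xin and Goldberg (2022).

Section 2 sets up the model, and Section 3 solves the finite-horizon problem. Section 4 studies the horizon needed to beat cash, Section 5 treats bounded portfolios, and Section 6 gives a numerical illustration. Section 7 concludes. The longer proofs are in the appendices.

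**Notation.** Random objects carry tildes. We write $x^+=\max\{x,0\}$ and set $\log x=-\infty$ for $x\le0$. The standard deviation of a portfolio is $\sigma(\boldsymbol w)=(\boldsymbol w^\intercal\boldsymbol\Sigma\boldsymbol w)^{1/2}$. Throughout, $\epsilon\in(0,1)$ and $\lambda=-\log(1-\epsilon)$.

## 2. Causal Strategies and White Noise

Consider $n$ risky assets whose prices are expressed in units of a cash account. Their returns in period $t=1,\dots,T$ form the vector $\tilde{\boldsymbol r}_t$. A portfolio $\boldsymbol w\in\mathcal W\subseteq\mathbb R^n$ lists the proportions of wealth in the risky assets, and the remainder is held in cash. A *causal strategy* is a sequence of Borel functions $\boldsymbol w_t(\boldsymbol r_1,\dots,\boldsymbol r_{t-1})$ with values in $\mathcal W$. It is a *fixed mix* if all these functions equal the same constant. Wealth and growth rate are

$$\tilde V_t=\prod_{i=1}^t(1+\boldsymbol w_i^\intercal\tilde{\boldsymbol r}_i)^+,\qquad \tilde\gamma_T=\frac1T\log\tilde V_T=\frac1T\sum_{t=1}^T\log(1+\boldsymbol w_t^\intercal\tilde{\boldsymbol r}_t).$$

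We fix $\boldsymbol\mu\in\mathbb R^n$ and a positive definite matrix $\boldsymbol\Sigma$.

**Definition 1 (White Noise Ambiguity Sets).** Among the distributions on $\mathbb R^{nT}$ under which every $\tilde{\boldsymbol r}_t$ has mean $\boldsymbol\mu$ and covariance matrix $\boldsymbol\Sigma$, we distinguish four families.

- Under $\mathcal P_{\rm weak}$, the returns are serially uncorrelated.
- Under $\mathcal P_{\rm cond}$, the conditional mean and covariance of $\tilde{\boldsymbol r}_t$ given all earlier returns equal $\boldsymbol\mu$ and $\boldsymbol\Sigma$.
- Under $\mathcal P_{\rm ind}$, the returns are serially independent.
- Under $\mathcal P_{\rm iid}$, the returns are independent and identically distributed.

We have $\mathcal P_{\rm iid}\subseteq\mathcal P_{\rm ind}\subseteq\mathcal P_{\rm cond}\subseteq\mathcal P_{\rm weak}$. The two extremes are the strong and weak sense white noise models of Rujeerapaiboon et al. (2016). The worst-case value-at-risk of a growth rate $\tilde\gamma$ over an ambiguity set $\mathcal P$ is

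$$\mathrm{WVaR}_\epsilon(\tilde\gamma;\mathcal P)=\sup\{\gamma:\ \mathbb P(\tilde\gamma\ge\gamma)\ge1-\epsilon\ \ \forall\,\mathbb P\in\mathcal P\}.$$

We call this number the *guarantee* of the strategy. Holding cash guarantees $0$.

## 3. Robust Growth-Optimal Strategies

In this section and the next we make two assumptions.

**(A1)** The set $\mathcal W$ is a closed convex cone that contains a portfolio with $\boldsymbol w^\intercal\boldsymbol\mu>0$.

Thus short sales may be allowed or forbidden, but borrowing is unlimited. Let

$$\boldsymbol w^\circ=\arg\max_{\boldsymbol w\in\mathcal W}\ \boldsymbol w^\intercal\boldsymbol\mu-\tfrac12\boldsymbol w^\intercal(\boldsymbol\Sigma+\boldsymbol\mu\boldsymbol\mu^\intercal)\boldsymbol w,\qquad a=\boldsymbol\mu^\intercal\boldsymbol w^\circ .$$

We call $\boldsymbol w^\circ$ the *Kelly portfolio*. Although it is defined through a quadratic objective, it enters our solution without any approximation. Optimality under scaling shows that its return has second moment $a$. Hence $\sigma(\boldsymbol w^\circ)^2=a(1-a)$ and $0<a<1$. Define

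$$\beta=\sqrt{1-a},\qquad s=\sqrt{a/(1-a)},\qquad c_k=1-\beta^k .$$

The optimality condition for $\boldsymbol w^\circ$ and the Cauchy–Schwarz inequality give

$$\boldsymbol w^\intercal\boldsymbol\mu\ \le\ \frac{\boldsymbol w^\intercal\boldsymbol\Sigma\boldsymbol w^\circ}{1-a}\ \le\ s\,\sigma(\boldsymbol w)\qquad\forall\,\boldsymbol w\in\mathcal W. \tag{1}$$

Equality holds at $\boldsymbol w^\circ$, so $s$ is the best one-period Sharpe ratio, and $\beta^2=1/(1+s^2)$.

**(A2)** The violation probability satisfies $\epsilon\le(1-\sqrt a)/2$.

This bound approaches $1/2$ as the rebalancing intervals shrink. It implies $a<1-\epsilon$.

For $f\ge0$, the total return of the fractional Kelly portfolio $f\boldsymbol w^\circ$ has first and second moments

$$m_1(f)=1+af,\qquad m_2(f)=1+2af+af^2 .$$

The ratio $m_1(f)^2/m_2(f)$ decreases from $1$ to $a$ as $f$ grows. For $k\in\{1,\dots,T\}$ we define

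$$G(k,f)=\frac{1-\beta^k}{1-\epsilon}\left(m_1(f)^{T-k}+\sqrt{m_1(f)^{2(T-k)}-(1-\epsilon)\,m_2(f)^{T-k}}\right). \tag{2}$$

Let $G^*$ be the maximum of $G(k,f)$ over all $k$ and all $f\ge0$ for which the radicand is nonnegative. The maximum exists, since these $f$ form a compact interval if $k<T$, and $f$ is irrelevant if $k=T$.

**Definition 2 (Two-Phase Strategy).** The two-phase strategy with parameters $(k,f)$ and target $G$ holds $f\boldsymbol w^\circ$ in periods $1,\dots,T-k$. In each later period $t$ it holds

$$\boldsymbol w_t=\left(\frac{G}{c_{T-t+1}V_{t-1}}-1\right)\boldsymbol w^\circ\qquad\text{if }0<V_{t-1}<G,$$

and cash otherwise.

**Theorem 1 (Optimal Causal Guarantee).** *Assume (A1) and (A2), and let $\mathcal P_{\rm ind}\subseteq\mathcal P\subseteq\mathcal P_{\rm cond}$. For every $T\ge1$, the maximum over all causal strategies is*

$$\max\ \mathrm{WVaR}_\epsilon(\tilde\gamma_T;\mathcal P)=\frac1T\log\max\{1,G^*\}.$$

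*If $G^*\le1$, holding cash is optimal. If $G^*=G(k,f)>1$, the two-phase strategy with parameters $(k,f)$ and target $G^*$ is optimal.*

The proof has three steps. We first show that the final phase succeeds with a probability that is bounded below by a concave parabola in its initial wealth. The first phase then matters only through two moments. For the converse, we follow an arbitrary strategy along a single path and threaten it in each period with a crash large enough to cause ruin. Once this path would cross the target, we switch to rare upward jumps, between which the investor earns nothing. Because only one path has to be tracked, the resulting returns can be made independent. A concavity argument finally shows that the Kelly fraction may be kept constant in the first phase. Appendix B contains the details.

**Remark 1 (Long Horizons).** The final phase alone yields $G(T,f)=(1-\beta^T)/(1-\sqrt\epsilon)$, which is bounded in $T$. With both phases, $\log G^*=s\sqrt{\lambda T}+O(1)$ as $T\to\infty$ for fixed $s$ and $\epsilon$; see the end of Appendix B. Guaranteed wealth is thus unbounded, but two moments cannot secure a positive long-run value of the exact growth rate.

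**Remark 2 (Leverage and Support).** As in the goal-reaching problem of Browne (1999), an investor who is behind shortly before the deadline uses high leverage. Section 5 considers bounded portfolios. As in the basic model of Rujeerapaiboon et al. (2016), the ambiguity sets allow asset returns below $-1$. If such returns are excluded, the guarantee of Theorem 1 remains valid but need not remain optimal.

## 4. The Break-Even Horizon

We can now answer a robust version of Rubinstein's question about the time needed to beat cash.

**Proposition 1 (Break-Even Horizons).** *Assume (A1) and (A2).*

*(i) Over $\mathcal P_{\rm ind}$ or $\mathcal P_{\rm cond}$, the optimal causal guarantee is positive if $(1+s^2)^T>1/\epsilon$ and zero if $(1+s^2)^T<1/\epsilon$.*

*(ii) Over $\mathcal P_{\rm weak}$, no causal strategy has a positive guarantee if $1+Ts^2<1/\epsilon$.*

*(iii) Over $\mathcal P_{\rm iid}$, no fixed mix has a positive guarantee if $Ts^2\le(1-\lambda)^2/\lambda$.*

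*Proof.* (i) We have $G(T,f)>1$ exactly when $\beta^{2T}<\epsilon$. The second claim follows from inequality (7) in Appendix B.

(ii) Apply Lemma 1 of Appendix A in $\mathbb R^{nT}$ to the vector $(\boldsymbol w^\circ,\dots,\boldsymbol w^\circ)$ and the standardized two-point variable that equals $-s\sqrt T$ with probability $1/(1+Ts^2)$. This yields a distribution in $\mathcal P_{\rm weak}$ under which, with probability greater than $\epsilon$, every return vector equals $\boldsymbol\mu-\boldsymbol\Sigma\boldsymbol w^\circ/(1-a)$. By (1), no admissible portfolio has a positive return on this event.

(iii) Let $\boldsymbol w\ne\boldsymbol0$ and $q=\lambda/T$, noting that $\lambda<1$ by (A2). By Lemma 1, the standardized portfolio returns $\tilde\xi_t$ may be taken i.i.d., equal to $-\sqrt{(1-q)/q}$ with probability $q$ and to $\sqrt{q/(1-q)}$ otherwise. The negative value occurs at least once with probability $1-(1-q)^T>\epsilon$. On that event,

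$$T\tilde\gamma_T\le\sum_{t=1}^T\boldsymbol w^\intercal\tilde{\boldsymbol r}_t\le\sigma(\boldsymbol w)\left(Ts-\frac{1-Tq}{\sqrt{q(1-q)}}\right)\le\sigma(\boldsymbol w)\left(Ts-(1-\lambda)\sqrt{T/\lambda}\right)\le0.\qquad∎$$

Neither adaptivity alone nor independence alone thus brings the break-even horizon below order $1/\epsilon$. Together they reduce it to order $\log(1/\epsilon)$.

## 5. Extension to Bounded Portfolios

We now show that adaptivity is valuable without high leverage. We drop (A1) and (A2), let $\mathcal W$ be any nonempty compact set, and use the approximate growth rate

$$\tilde\gamma_T'=\frac1T\sum_{t=1}^T\left(\boldsymbol w_t^\intercal\tilde{\boldsymbol r}_t-\tfrac12(\boldsymbol w_t^\intercal\tilde{\boldsymbol r}_t)^2\right).$$

This covers the criterion and the portfolio sets of Rujeerapaiboon et al. (2016). Unlike the logarithm, the criterion assigns a finite penalty to every crash, so positive long-run guarantees become possible. Set

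$$d(\boldsymbol w)=\boldsymbol w^\intercal\boldsymbol\mu-\tfrac12(\boldsymbol w^\intercal\boldsymbol\mu)^2,\qquad v(\boldsymbol w)=\tfrac12\sigma(\boldsymbol w)^2,\qquad K=\max_{\boldsymbol w\in\mathcal W}\ d(\boldsymbol w)-v(\boldsymbol w).$$

Thus $K$ is the approximate Kelly growth rate. We assume that $K>0$ or $\boldsymbol0\notin\mathcal W$.

By Remark 4 of Rujeerapaiboon et al. (2016), a fixed mix guarantees $d(\boldsymbol w)-v(\boldsymbol w)/\epsilon$ over $\mathcal P_{\rm weak}$ in the long run. The violation probability that fixed mixes require for a growth rate $y<K$ is therefore

$$\theta(y)=\inf\left\{\frac{v(\boldsymbol w)}{d(\boldsymbol w)-y}:\ \boldsymbol w\in\mathcal W,\ d(\boldsymbol w)>y\right\}. \tag{3}$$

This static trade-off determines the dynamic one.

**Theorem 2 (Long-Run Causal Guarantee).** *Let $\mathcal W$ be compact, with $K>0$ or $\boldsymbol0\notin\mathcal W$. As $T\to\infty$, the supremum of $\mathrm{WVaR}_\epsilon(\tilde\gamma'_T;\mathcal P_{\rm cond})$ over all causal strategies converges to the unique $\gamma_\infty<K$ that satisfies*

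$$\int_{-\infty}^{\gamma_\infty}\frac{\theta(y)}{K-y}\,\mathrm dy=\log\frac1{1-\epsilon}. \tag{4}$$

Appendix C contains the proof. The strategies constructed there track the growth rate $y$ still required over the remaining periods and hold a minimizer of (3), after rounding $y$ to a fine grid.

If $\mathcal W=\{\boldsymbol w\}$ with $\boldsymbol w\neq\boldsymbol 0$, then (4) gives $\gamma_\infty=d(\boldsymbol w)-v(\boldsymbol w)/\epsilon$. In the long run, a fixed mix therefore gains nothing when $\mathcal P_{\rm weak}$ is replaced with $\mathcal P_{\rm cond}$. An adaptive investor can gain a great deal.

**Corollary 1 (Square-Root Law).** *Let $\boldsymbol w^\circ$ and $a$ be as in Section 3, and let $\mathcal W=\{f\boldsymbol w^\circ:0\le f\le1\}$, so that $K=a/2$. Then $\gamma_\infty=\varphi K$, where $\varphi\in(0,1)$ solves*

$$(1-\varphi)(1-a\varphi)^{-1/a}=1-\epsilon .$$

*In particular, $\varphi\sim\sqrt{2\epsilon/(1-a)}$ as $\epsilon\downarrow0$. In contrast, the best fixed-mix guarantee for $\tilde\gamma_T'$ has limit superior at most $K\lambda/(1-a+a\lambda)$, even over $\mathcal P_{\rm iid}$.*

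*Proof.* For $\vartheta>0$, the function $d(f\boldsymbol w^\circ)-v(f\boldsymbol w^\circ)/\vartheta$ is maximized over $f\geq 0$ at $f=\vartheta/(1-a+a\vartheta)$, where it equals $fK$. Hence $\theta(uK)=(1-a)u/(1-au)$ for $u\in(0,1)$, with minimizer $u\boldsymbol w^\circ$. Also, $\theta(y)=0$ for $y<0$. The integral in (4) becomes

$$\int_0^\varphi\left(\frac1{1-u}-\frac1{1-au}\right)\mathrm du,$$

which gives the equation for $\varphi$ and its asymptotics.

For a fixed mix $\boldsymbol w$, take $\lambda'>\lambda$ and $T>\lambda'$. By Lemma 1, its centered returns may be taken i.i.d., equal to $\pm\sqrt{2v(\boldsymbol w)T/\lambda'}$ with probability $\lambda'/(2T)$ each and zero otherwise. With probability at least $1-e^{-\lambda'}>\epsilon$, the quantity $\tilde L_T/T$ of Appendix C is at most

$$d(\boldsymbol w)-v(\boldsymbol w)/\lambda'\le K\lambda'/(1-a+a\lambda').$$

The uniform estimate (8) transfers this bound asymptotically to the guarantee for $\tilde\gamma_T'$. It remains to let $\lambda'\downarrow\lambda$. ∎

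The resulting rule is simple. An investor who still needs a fraction $u$ of the Kelly growth rate holds the fraction $u$ of the Kelly portfolio.

## 6. Numerical Illustration

Consider monthly rebalancing, $\epsilon=5\%$ and an annualized Sharpe ratio of $0.5$, so that $s^2=1/48$ and $a=1/49$. Assumption (A2) then reads $\epsilon\le3/7$.

By Proposition 1, the optimal causal guarantee beats cash from month 146 onwards. No fixed mix does so within 842 months, even for i.i.d. returns. Under weak sense white noise, no strategy does so within 911 months. Table 1 evaluates (2) at selected parameters.

**Table 1.** Terminal wealth, in units of the cash account, guaranteed with probability 95% over $\mathcal P_{\rm cond}$. The two-phase entries are rounded down and are lower bounds on $G^*$.

| $T$ (months) | $k$ | $f$ | Two-phase strategy | Best fixed mix |
|---|---|---|---|---|
| 240 | 188 | 0.170 | 1.23 | 1 |
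| 360 | 216 | 0.120 | 1.46 | 1 |
| 600 | 252 | 0.080 | 1.86 | 1 |
| 840 | 272 | 0.064 | 2.22 | 1 |

In the setting of Corollary 1, the same parameters give a long-run guarantee of about 28.9% of the Kelly growth rate. Fixed mixes guarantee less than 5.3%.

## 7. Conclusions

When returns are independent or have constant conditional moments, the robust growth problem can be solved over all causal strategies. Under (A1) and (A2), it reduces to choosing a Kelly fraction and a switching date. For bounded portfolios, constant conditional moments and the quadratic criterion, the long-run value is an integral of the fixed-mix trade-off between growth and risk. In both settings, serial structure that is of little use to a fixed-mix investor can be valuable to an adaptive one. Our guarantees also hold for i.i.d. returns, but we have not determined the optimal causal value for that smaller ambiguity set.

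## References

Browne, S. 1999. Reaching goals by a deadline: Digital options and continuous-time active portfolio management. *Advances in Applied Probability* **31**(2) 551–577.

Choi, B.-G., N. Rujeerapaiboon, R. Jiang. 2016. Multi-period portfolio optimization: Translation of autocorrelation risk to excess variance. arXiv:1606.06578.

Dubins, L., L. Savage. 1965. *How to Gamble If You Must*. McGraw-Hill.

Föllmer, H., P. Leukert. 1999. Quantile hedging. *Finance and Stochastics* **3**(3) 251–273.

Kelly, J. 1956. A new interpretation of information rate. *Bell System Technical Journal* **35**(4) 917–926.

Li, D., T.-F. Chan, W.-L. Ng. 1998. Safety-first dynamic portfolio selection. *Dynamics of Continuous, Discrete and Impulsive Systems* **4** 585–600.

Li, D., W.-L. Ng. 2000. Optimal dynamic portfolio selection: Multiperiod mean-variance formulation. *Mathematical Finance* **10**(3) 387–406.

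Ling, Z. 2026. On Samuels' conjecture. arXiv:2608.18392.

Long, C. D. 2026. Exact finite-horizon quantile Kelly for repeated multi-outcome events. arXiv:2604.17577.

Popescu, I. 2007. Robust mean-covariance solutions for stochastic optimization. *Operations Research* **55**(1) 98–112.

Rubinstein, M. 1991. Continuously rebalanced investment strategies. *Journal of Portfolio Management* **18**(1) 78–81.

Rujeerapaiboon, N., D. Kuhn, W. Wiesemann. 2016. Robust growth-optimal portfolios. *Management Science* **62**(7) 2090–2109.

Rujeerapaiboon, N., D. Kuhn, W. Wiesemann. 2018. Chebyshev inequalities for products of random variables. *Mathematics of Operations Research* **43**(3) 887–918.

Strack, P., J. M. Westermann. 2026. Sharp tail bounds beyond twice the mean. arXiv:2608.06317.

Taga, E. O., S. Oymak, S. Shekhar. 2026. Learning to bet for horizon-aware anytime-valid testing. arXiv:2603.19551.

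Xin, L., D. A. Goldberg. 2022. Distributionally robust inventory control when demand is a martingale. *Mathematics of Operations Research* **47**(3) 2387–2414.

## Appendix A: From Portfolio Returns to Asset Returns

We use the projection property of Popescu (2007) in a form that confines the residual risk to a rare event.

**Lemma 1.** *Let $\boldsymbol w\in\mathbb R^n$ and $\delta\in(0,1)$, and let $\tilde\xi$ have mean $0$ and variance $1$. There is a finitely supported $\tilde{\boldsymbol\zeta}$, independent of $\tilde\xi$ and nonzero with probability at most $\delta$, such that*

$$\tilde{\boldsymbol r}=\boldsymbol\mu+\frac{\boldsymbol\Sigma\boldsymbol w}{\sigma(\boldsymbol w)}\tilde\xi+\tilde{\boldsymbol\zeta}$$

*has mean $\boldsymbol\mu$ and covariance matrix $\boldsymbol\Sigma$, and $\boldsymbol w^\intercal\tilde{\boldsymbol r}=\boldsymbol w^\intercal\boldsymbol\mu+\sigma(\boldsymbol w)\tilde\xi$. For $\boldsymbol w=\boldsymbol0$, the fraction is read as $\boldsymbol 0$.*

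*Proof.* Let $\boldsymbol u=\boldsymbol\Sigma\boldsymbol w/\sigma(\boldsymbol w)$. The matrix $\boldsymbol\Sigma-\boldsymbol u\boldsymbol u^\intercal$ is positive semidefinite and annihilates $\boldsymbol w$. Write it as $\sum_{i=1}^n\boldsymbol u_i\boldsymbol u_i^\intercal$, so that $\boldsymbol w^\intercal\boldsymbol u_i=0$ for all $i$. Let $\tilde{\boldsymbol\zeta}=\pm\sqrt{n/\delta}\,\boldsymbol u_i$ with probability $\delta/(2n)$ for each sign and each $i$, and let $\tilde{\boldsymbol\zeta}=\boldsymbol0$ otherwise. ∎

## Appendix B: Proof of Theorem 1

We begin with the performance of the two-phase strategy. Define

$$\phi_k(x)=1-(1-c_kx)^2=2c_kx-c_k^2x^2 .$$

**Lemma 2.** *Under every $\mathbb P\in\mathcal P_{\rm cond}$, the two-phase strategy with parameters $(k,f)$ and target $G>0$ satisfies*

$$\mathbb P(\tilde V_T\ge G)\ \ge\ \frac{2c_k\,m_1(f)^{T-k}}{G}-\frac{c_k^2\,m_2(f)^{T-k}}{G^2}. \tag{5}$$

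*Proof.* Suppose that $i\le k$ periods remain and that current wealth is $xG$. If $x\ge1$, the strategy holds cash and succeeds surely. We show by induction on $i$ that the conditional probability of success is always at least $\phi_i(x)$. This is trivial if $i=0$, $x=0$ or $x\ge1$.

Let $i\ge1$ and $0<x<1$, and let $\tilde\eta$ be the next return of $\boldsymbol w^\circ$. The next wealth is $G\tilde z^+$, where $\tilde z=x+(1/c_i-x)\tilde\eta$. Thus

$$1-c_i\tilde z=(1-c_ix)(1-\tilde\eta).$$

After this period, the conditional probability of success is at least $1-\beta^{-2}(1-c_i z)^2$. For $z\ge1$ this holds because the probability is $1$, and for $z\le0$ it holds because the bound is negative. For $0<z<1$ it follows from the induction hypothesis and

$$\beta^{-1}(1-c_iz)=\beta^{-1}(1-z)+\beta^{i-1}z\ \ge\ 1-c_{i-1}z\ \ge\ 0 .$$

The conditional expectation of $(1-\tilde\eta)^2$ is $1-2a+a=\beta^2$. Averaging the bound therefore gives $\phi_i(x)$ and completes the induction.

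It follows that $\mathbb P(\tilde V_T\ge G)\ge\mathbb E\,\phi_k(\tilde V_{T-k}/G)$. Taking a positive part can only raise a mean and lower a second moment. Successive conditioning thus gives $\mathbb E\tilde V_{T-k}\ge m_1(f)^{T-k}$ and $\mathbb E\tilde V_{T-k}^2\le m_2(f)^{T-k}$, which proves (5). ∎

For the converse, let $x\in(0,1]$ and define

$$p_T(x)=\sup_{\text{causal strategies}}\ \inf_{\mathbb P\in\mathcal P_{\rm ind}}\mathbb P(x\tilde V_T>1),\qquad p_0(x)=0 .$$

**Lemma 3.** *Let $x\in(0,1]$, and consider a strategy whose first portfolio has standard deviation $f\sqrt{a(1-a)}$. Let $\tilde z\ge0$ be finitely supported with moments $\mathbb E\tilde z=xm_1(f)$ and $\mathbb E\tilde z^2=x^2m_2(f)$, and with at most one atom $z_0$ in $(0,1]$. Then*

$$\inf_{\mathbb P\in\mathcal P_{\rm ind}}\mathbb P(x\tilde V_T>1)\ \le\ \Pr(\tilde z>1)+\Pr(\tilde z=z_0)\,p_{T-1}(z_0), \tag{6}$$

*where the last term is omitted if there is no such atom.*

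*Proof.* Generate $\tilde{\boldsymbol r}_1$ by Lemma 1 from $\boldsymbol w_1$ and the standardization of $\tilde z$. If $f=0$, then $\boldsymbol w_1=\boldsymbol 0$ and $\tilde z=x$, and any $\tilde\xi$ will do. By (1) we have $\boldsymbol w_1^\intercal\boldsymbol\mu\le af$, so $x\tilde V_1\le\tilde z$. In particular, the investor is ruined if $\tilde z=0$.

On the event $\{\tilde z=z_0,\ \tilde{\boldsymbol\zeta}=\boldsymbol0\}$, the vector $\tilde{\boldsymbol r}_1$ takes a single value, which determines a single continuation strategy. Choose serially independent later returns, also independent of $(\tilde z,\tilde{\boldsymbol\zeta})$, under which this continuation turns capital $z_0$ into more than $1$ with probability at most $p_{T-1}(z_0)+\delta$. The resulting distribution lies in $\mathcal P_{\rm ind}$, and its success probability exceeds the right side of (6) by at most $2\delta$. Let $\delta\downarrow0$. ∎

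Apply Lemma 3 with $x=1$ and $\tilde z=1+f\tilde\rho$, where $\tilde\rho$ is Bernoulli with mean $a$. This gives $p_T(1)\le a+(1-a)p_{T-1}(1)$, and hence

$$p_T(x)\le p_T(1)\le1-\beta^{2T}=\phi_T(1). \tag{7}$$

**Lemma 4.** *For $T\ge2$ and $x\in(0,1]$ we have $p_T(x)\le U_T(x)$, where*

$$U_T(x)=\sup\left\{2c_kx\prod_{i=1}^{T-k}m_1(f_i)-c_k^2x^2\prod_{i=1}^{T-k}m_2(f_i):\ 1\le k\le T,\ f_1,\dots,f_{T-k}\ge0\right\}.$$

*Proof.* We use induction on $T$. Put $b=1/c_{T-1}>1$, and define the following functions of $f\ge0$:

$$M_1=xm_1,\qquad M_2=x^2m_2,\qquad y=\frac{M_2}{M_1},\qquad P=\frac{M_1^2}{M_2},$$

$$h=\frac{2M_1}b-\frac{M_2}{b^2},\qquad D=M_2-(1+b)M_1+b .$$

The choice $k=T-1$ shows that $h(f)\le U_T(x)$ for all $f$. Any $\tilde z$ with moments $M_1$ and $M_2$ satisfies $h=\mathbb E\,\phi_{T-1}(\tilde z)$ and $D=\mathbb E(\tilde z-1)(\tilde z-b)$. Fix a strategy, and let $f$ be as in Lemma 3. In each of four exhaustive cases, we choose $\tilde z$ so that the right side of (6) is at most $U_T(x)$.

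*Case 1: $y\le1$.* Let $\tilde z=y$ with probability $P$ and $\tilde z=0$ otherwise. The bound (6) equals $P\,p_{T-1}(y)$. If $T=2$, then by (7) it is at most

$$a\le1-\beta^2(1-x/b)^2=h(b/x-1).$$

If $T\ge3$, it is at most $P\,U_{T-1}(y)$ by induction. This is at most $U_T(x)$, because $Py=xm_1(f)$ and $Py^2=x^2m_2(f)$.

*Case 2: $y\ge b$.* The same $\tilde z$ gives the bound $P(f)$. Since $y(0)=x<b$, there is $f'\le f$ with $y(f')=b$. As $P$ is decreasing, $P(f)\le P(f')=h(f')$.

*Case 3: $1<y<b$ and $D\ge0$.* Let $\tilde z$ take the values $0$, $1$ and $b$ with respective probabilities

$$\frac Db,\qquad\frac{bM_1-M_2}{b-1},\qquad\frac{M_2-M_1}{b(b-1)} .$$

These numbers are nonnegative, sum to $1$, and produce the required moments. We have $\phi_{T-1}(0)=0$ and $\phi_{T-1}(b)=1$, while $\phi_{T-1}(1)\ge p_{T-1}(1)$ by (7). Hence (6) is at most $\mathbb E\,\phi_{T-1}(\tilde z)=h(f)$.

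*Case 4: $D<0$.* Let $\nu=(M_2-M_1^2)^{1/2}=xf\sqrt{a(1-a)}$. Since $D=\nu^2+(M_1-1)(M_1-b)$, we have $M_1>1$, and therefore $f>0$. Let $\tilde z$ be the two-point variable with the required moments and lower atom $1$. This atom has probability

$$u(f)=\frac{\nu^2}{\nu^2+(M_1-1)^2}.$$

By (7), the bound (6) is at most $1-u(f)\beta^{2(T-1)}$. The ratio $(M_1-1)/\nu=s-(1-x)/\nu$ is positive and does not decrease as $f$ grows, so $u$ does not increase. Since $D\to\infty$ as $f\to\infty$, there is $f'>f$ with $D(f')=0$. The two-point variable belonging to $f'$ then has upper atom $b$. Consequently,

$$1-u(f)\beta^{2(T-1)}\le1-u(f')\beta^{2(T-1)}=h(f').\qquad∎$$

**Lemma 5.** *Assume (A2). Let $f_1,\dots,f_j\ge0$, and suppose that $A_1=\prod_i m_1(f_i)$ and $A_2=\prod_i m_2(f_i)$ satisfy $A_1^2\ge(1-\epsilon)A_2$. Then there is $f\ge0$ with*

$$m_1(f)^j\ge A_1\qquad\text{and}\qquad m_2(f)^j/m_1(f)^{2j}=A_2/A_1^2 .$$

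*Proof.* Set $\tau=f\sqrt{a(1-a)}/(1+af)$. Then $m_2/m_1^2=1+\tau^2$ and $m_1=1/(1-s\tau)$. In terms of $\ell=\log(m_2/m_1^2)$, we have $\log m_1=g(\ell)$, where

$$g(\ell)=-\log\left(1-s\sqrt{e^\ell-1}\right),\qquad g'(\ell)=\frac{s(1+\tau^2)}{2\tau(1-s\tau)} .$$

The derivative of the last expression with respect to $\tau$ has the sign of $\tau^2+2s\tau-1$. It is nonpositive when $\tau^2\le(1-\sqrt a)/(1+\sqrt a)$. For $\ell\le\lambda$ we have $\tau^2\le\epsilon/(1-\epsilon)$, so (A2) makes $g$ concave on $[0,\lambda]$.

The values $\ell_i$ associated with the $f_i$ are nonnegative and sum to at most $\lambda$. Choose $f$ so that its $\ell$ is their average. The claim follows from Jensen's inequality. ∎

*Proof of Theorem 1.* The right side of (5) equals $1-\epsilon$ at $G=G(k,f)$. Together with the option of holding cash, Lemma 2 shows that the stated strategies achieve the stated guarantee over $\mathcal P_{\rm cond}$.

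Suppose that some strategy has a larger guarantee over $\mathcal P_{\rm ind}$. Then $p_T(x)\ge1-\epsilon$ for some $x<1$ with $1/x>G^*$. Since $p_1(x)\le a<1-\epsilon$, we must have $T\ge2$, and Lemma 4 gives $U_T(x)\ge1-\epsilon$.

Each expression in the definition of $U_T(x)$ has the form $2c_kxA_1-c_k^2x^2A_2$. It is at most $A_1^2/A_2$, and hence at most $m_1(f_i)^2/m_2(f_i)$ for every $i$. This ratio tends to $a<1-\epsilon$ as $f_i\to\infty$, so the supremum is attained. At a maximizer,

$$(1-\epsilon)x^{-2}-2c_kA_1x^{-1}+c_k^2A_2\le0 .$$

It follows that $A_1^2\ge(1-\epsilon)A_2$ and

$$\frac1x\ \le\ \frac{c_kA_1}{1-\epsilon}\left(1+\sqrt{1-(1-\epsilon)A_2/A_1^2}\right)\ \le\ G^*.$$

The last inequality is immediate if $k=T$ and follows from Lemma 5 otherwise. This contradiction proves the theorem. ∎

To verify Remark 1, note that every admissible pair with $j=T-k\ge1$ has $\ell\le\lambda/j$. As $g$ is increasing and concave with $g(0)=0$, we obtain $j\log m_1\le jg(\lambda/j)\le Tg(\lambda/T)$. Hence $\log G^*\le Tg(\lambda/T)+\log(2/(1-\epsilon))$. Conversely, choosing $k=1$ and $\ell=\lambda/(T-1)$ gives $\log G^*\ge(T-1)g(\lambda/(T-1))+\log c_1$. The claim follows from $g(\ell)=s\sqrt\ell+O(\ell)$.

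## Appendix C: Proof of Theorem 2

Extend $\theta$ by setting $\theta(y)=1$ for $y\ge K$, and let $\boldsymbol w_K$ maximize $d-v$. The function $\theta$ is nondecreasing, and for $y<K$ it satisfies

$$\theta(y)\le\frac{v(\boldsymbol w_K)}{v(\boldsymbol w_K)+K-y}<1.$$

It is positive near $K$, because $v$ is then bounded away from zero on $\{\boldsymbol w\in\mathcal W:d(\boldsymbol w)\ge y\}$. The infimum in (3) is attained for $y\ne0$: by $\boldsymbol w=\boldsymbol0$ if $y<0$ and $\boldsymbol0\in\mathcal W$, and by compactness otherwise. Define

$$S(y)=\exp\left(-\int_{-\infty}^y\frac{\theta(z)}{K-z}\,\mathrm dz\right)\quad\text{for }y<K,\qquad S(y)=0\quad\text{for }y\ge K.$$

Then $S$ falls continuously from $S(-\infty)=1$ to $0$, strictly so wherever $0<S<1$. Thus $\gamma_\infty$ is well defined by $S(\gamma_\infty)=1-\epsilon$.

Put

$$\tilde e_t=\boldsymbol w_t^\intercal(\tilde{\boldsymbol r}_t-\boldsymbol\mu),\qquad \tilde L_t=\sum_{i=1}^t\left(d(\boldsymbol w_i)-\tfrac12\tilde e_i^2\right).$$

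The difference $T\tilde\gamma_T'-\tilde L_T=\sum_t(1-\boldsymbol w_t^\intercal\boldsymbol\mu)\tilde e_t$ is a sum of martingale differences with bounded variances. Therefore

$$\mathbb E\,|\tilde\gamma_T'-\tilde L_T/T|\le C/\sqrt T \tag{8}$$

for all strategies and all $\mathbb P\in\mathcal P_{\rm cond}$. Here and below, $C$ denotes constants that do not depend on $T$, the strategy, the distribution or the parameter $\delta$ introduced later.

**Upper bound.** We show by induction on $T$ that for every strategy and every $y\in\mathbb R$, some finitely supported $\mathbb P\in\mathcal P_{\rm cond}$ satisfies

$$\mathbb P(\tilde L_T>Ty)\le S(y). \tag{9}$$

By Lemma 1, it suffices to specify the conditional distributions of the $\tilde e_t$. Call a period *quiet* if $\tilde e_t=\pm\sigma(\boldsymbol w_t)$ with equal probabilities. A quiet period adds at most $K$ to $\tilde L$. Write $d=d(\boldsymbol w_1)$, $v=v(\boldsymbol w_1)$ and

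$$J=d+(T-1)K-Ty.$$

If $J\le v$, which includes the case $y\ge K$, make all periods quiet. Then $\tilde L_T\le Ty$ surely.

If $J>v$, let $\tilde e_1=\pm\sqrt{2J}$ with probability $v/(2J)$ each, and let $\tilde e_1=0$ otherwise. After a nonzero $\tilde e_1$, make all periods quiet, so that $\tilde L_T\le Ty$. After each return vector with $\tilde e_1=0$, apply the induction hypothesis with $y^-=(Ty-d)/(T-1)$. If $T=1$, then $d>y$, and we set $y^-=-\infty$. In either case,

$$\mathbb P(\tilde L_T>Ty)\le(1-v/J)\,S(y^-).$$

If $d\le y$, then $y^-\ge y$ and (9) follows. If $d>y$, then $\theta(z)\le v/(d-z)$ for $z\le y$. Substituting $z=(Ty-ud)/(T-u)$ and using $d-K\le v$, we obtain

$$\log\frac{S(y^-)}{S(y)}\le\int_{y^-}^y\frac{v\,\mathrm dz}{(d-z)(K-z)}=\int_0^1\frac{v\,\mathrm du}{J-(1-u)(d-K)}\le-\log\left(1-\frac vJ\right).$$

This proves (9). For $\gamma>\gamma_\infty$ and $\eta>0$, inequalities (8) and (9) give

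$$\mathbb P(\tilde\gamma'_T\ge\gamma+\eta)\le S(\gamma)+\frac{C}{\eta\sqrt T}<1-\epsilon$$

once $T$ is large, uniformly over strategies. The limit superior of the optimal guarantees is therefore at most $\gamma_\infty$.

**Lower bound.** Fix $\gamma<\gamma_\infty$ and $\delta\in(0,1)$. Define $S_\delta$ like $S$, with $\theta(z+\delta)$ in place of $\theta(z)$. Dominated convergence gives $S_\delta(\gamma)\to S(\gamma)>1-\epsilon$ as $\delta\downarrow0$. Since $\theta\le1$, the ratio $S_\delta(y)/(K-y)$ is nondecreasing on $(-\infty,K)$. Hence

$$S_\delta(y')\ge S_\delta(y)\,\frac{K-y'}{K-y}\qquad\text{whenever }y<K\text{ and }y'\ge y. \tag{10}$$

Choose a grid of mesh $\delta/2$ that does not contain $0$. After $t<T$ periods, compute the required growth rate

$$y_t=\frac{T\gamma-L_t}{T-t},$$

and round it up to a grid point $z$. Hold a minimizer of (3) at $z$ if $z<K$, and hold $\boldsymbol w_K$ otherwise. Let $N=\lfloor(1-\delta)T\rfloor$. We claim that $S_\delta(\tilde y_t)$, $t=0,\dots,N$, is a submartingale under every $\mathbb P\in\mathcal P_{\rm cond}$ if $T$ is large.

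Fix $t<N$ and write $y=y_t$. If $y\ge K$, then $S_\delta(y)=0$ and there is nothing to prove. Otherwise, the chosen portfolio satisfies $d>y$ and $\vartheta:=v/(d-y)\le\theta(y+\delta/2)$. With $j=T-t-1\ge\delta T$,

$$\tilde y_{t+1}=y^-+\frac{\tilde e_{t+1}^2}{2j},\qquad\text{where }y^-=y-\frac{d-y}{j}.$$

Since $y\ge-C/\delta$, we have $y-y^-\le\delta/2$ for large $T$. Thus $\theta(z+\delta)\ge\vartheta$ for all $z\in[y^-,y]$. Put $u=(y-y^-)/(K-y^-)\in(0,1)$. Then (10), Bernoulli's inequality and the definition of $S_\delta$ give, in this order,

$$\mathbb E\left[S_\delta(\tilde y_{t+1})\mid\tilde{\boldsymbol r}_1,\dots,\tilde{\boldsymbol r}_t\right]\ \ge\ S_\delta(y^-)(1-\vartheta u)\ \ge\ S_\delta(y^-)(1-u)^\vartheta\ \ge\ S_\delta(y).$$

This proves the claim, and consequently $\mathbb P(\tilde y_N<K)\ge\mathbb E\,S_\delta(\tilde y_N)\ge S_\delta(\gamma)$.

On the event $\{\tilde y_N<K\}$ we have $\tilde L_N>T\gamma-(T-N)K$. Moreover, $\mathbb E|\tilde L_T-\tilde L_N|\le C(T-N)$. Combining these facts with (8) and Markov's inequality yields, for every $\eta>0$,

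$$\mathbb P(\tilde\gamma_T'\ge\gamma-\eta)\ \ge\ S_\delta(\gamma)-\frac{C(\delta+T^{-1/2})}{\eta}\qquad\forall\,\mathbb P\in\mathcal P_{\rm cond}.$$

The right side exceeds $1-\epsilon$ if $\delta$ is chosen small and $T$ is then taken large. Since $\gamma<\gamma_\infty$ and $\eta>0$ were arbitrary, the limit inferior of the optimal guarantees is at least $\gamma_\infty$. ∎
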